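# Bandwidth-Free Covariate Adjustment for Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing weights are attractive because they can be computed once, without the outcomes, and reused in later analyses. The balancing weights available for regression discontinuity designs (RDDs) lack this property. They depend on the kernel and the bandwidth, and the bandwidth is chosen using the outcomes. This paper asks whether that dependence is necessary. We construct one closed-form weight vector from the score and the covariates alone. For every outcome, kernel and bandwidth in the usual range, the resulting mean and quantile RDD estimators are first-order equivalent to those with tailored weights. The weights can even be zero or one, so the adjustment can be made by discarding a vanishing fraction of the observations near the cutoff. We also determine the cost of not knowing the bandwidth. With effective sample size $N$ and the triangular kernel, no outcome-free weights come within $o_p(N^{-3/8})$ standard errors of the ideally adjusted estimator throughout an interval of bandwidths. Our weights attain this rate in partially linear designs with a locally symmetric score density, where weights for a known bandwidth attain $N^{-1/2}$.

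## 1 Introduction

In surveys and observational studies, covariate adjustment by weighting belongs to the design stage. The weights are fixed before any outcome is examined, and they serve every subsequent analysis (Deville and Särndal, 1992; Rubin, 2008; Hainmueller, 2012).

Ma, Sasaki and Yu (2026, MSY), building on Ma and Yu (2022), develop balancing weights for RDDs. For mean effects, their estimator is first-order equivalent to the regression adjustment of Calonico, Cattaneo, Farrell and Titiunik (2019, CCFT). Unlike regression adjustment, it also remains consistent for quantile effects. However, their balance constraint sets to zero a local polynomial (LP) estimate of the jump in the covariates, so the weights depend on the bandwidth, the kernel and the LP order. MSY accordingly select the bandwidth first, using the outcomes. They recompute the weights whenever the bandwidth changes, even from one quantile to the next.

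This paper asks whether one weight vector can serve all of these specifications, and at what cost. Balance at one bandwidth does not imply balance at another. Exact balance at all bandwidths would impose more constraints than there are observations.

We obtain two main results. First, such a vector exists. We group the observations into thin shells according to their distance from the cutoff, and balance detrended covariates between the two halves of each shell. These weights reproduce the bias and variance of MSY's mean and quantile estimators, for every outcome and kernel and uniformly over bandwidths and quantiles. A subsample drawn using the weights does the same.

Second, the cost appears at a higher order and is governed by the edge of the kernel. Suppose the kernel vanishes to order $k$ at the ends of its support. We prove that any outcome-free weights miss the ideally adjusted estimator by order $N^{-(2k+1)/(4k+4)}$ standard errors at some bandwidth. This bound holds at each fixed nondegenerate distribution, even for weights constructed with knowledge of that distribution. Our weights attain it in a class of partially linear designs.

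Several earlier ideas are related. An estimated propensity score can reduce variance without using outcomes, as shown by Hirano, Imbens and Ridder (2003) and, for kernel estimators, by Abrevaya, Hsu and Lieli (2015). Our shells apply this idea to the side of the cutoff, given the distance from it. Sengupta and Imai (2026) compute minimum-variance balancing weights bin by bin for root-$n$ functionals of a continuous treatment. Wang, Wong, Yang and Chan (2021) balance at all evaluation points of a kernel smoother with a given bandwidth. In RDDs, the adjustment of Noack, Olma and Rothe (2026) can be reused across bandwidths but is fitted to each outcome. Peng and Ning (2019) weight by kernel density estimates to correct for covariates that jump. We know of no earlier RDD adjustment shown to deliver the CCFT and MSY gains while using neither the outcomes nor the bandwidth, and of no lower bound for this problem. All proofs are in the supplement that follows the references.

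**Notation.** The data are $n$ i.i.d. copies of $(Y,X,Z)$, with $Z\in\mathbb R^d$. A unit is treated when its score $X$ is positive. Put $R=|X|$ and $S=\operatorname{sign}X$, and identify the side $s\in\{+,-\}$ with $\pm1$. Write $\mu_A(x)=\mathrm E[A\mid X=x]$ and $\xi=Z-\mu_Z(X)$. The symbols $\mathrm{Var}_s$ and $\mathrm{Cov}_s$ denote limits of conditional moments as $x\to0$ from side $s$. A function is *piecewise $C^m$* if, near zero, its restriction to each side extends to a $C^m$ function up to zero. Let $r_p(t)=(1,t,\dots,t^p)^\top$, and let $e_j$ be the $j$-th unit vector. The positive constants $c$ and $C$ may change from line to line, and "wpa1" means with probability approaching one.

## 2 Bandwidth-free adjustment framework

The weights depend on two integers $q\ge1$ and $k\ge1$. The default is $q=k=1$.

**Assumption 1.** (i) The density $f_X$ is continuous at $0$, and $\varphi:=f_X(0)>0$. (ii) $\mu_Z$ is continuous at $0$ and piecewise $C^{q+1}$. (iii) $\mathrm E[\|\xi\|^4\mid X=x]$ is bounded near $0$, and $\mathrm{Var}_+[Z]$ and $\mathrm{Var}_-[Z]$ exist and are positive definite.

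Continuity of $\mu_Z$ is the usual covariate balance condition. Our regularity conditions go beyond those of MSY mainly in requiring four moments instead of $2+\delta$. Write $\Sigma=\mathrm{Var}_+[Z]+\mathrm{Var}_-[Z]$.

### 2.1 Mirror balancing weights

We first remove the trend in the covariates. Using the observations with $R_i\le b:=n^{-1/(2q+3)}$, regress $Z_i$ on a common intercept and on $R_i^l\mathbf 1(S_i=s)$ for $l=1,\dots,q$ and $s=\pm$. The fit $\widehat\mu$ is a piecewise polynomial with no jump at zero. Set $\widehat\xi_i=Z_i-\widehat\mu(X_i)$.

Next, let $x_j=j^{2k+2}/n$ and define the shells $\mathcal A_j=\{i:x_{j-1}<R_i\le x_j\}$ for $j\ge1$. For $i\in\mathcal A_j$, put
$$
V_i=S_i\,r_k\!\left(\frac{R_i-x_{j-1}}{x_j-x_{j-1}}\right)\otimes\widehat\xi_i .
$$
In each shell, minimize $\sum_{i\in\mathcal A_j}(w_i-1)^2$ subject to
$$
\sum_{i\in\mathcal A_j}w_iV_i=0. \tag{1}
$$
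The solution is
$$
\widehat w_i=1-V_i^\top\widehat\lambda_j,\qquad 
\widehat\lambda_j=\Big(\sum_{i\in\mathcal A_j}V_iV_i^\top\Big)^{-1}\sum_{i\in\mathcal A_j}V_i. \tag{2}
$$
If the matrix is singular, or if some weight in the shell falls outside $[1/2,3/2]$, we set $\widehat w_i=1$ throughout that shell.

To obtain a subsample, let $\bar u_j=\max_{i\in\mathcal A_j}|\widehat w_i-1|$. Retain each $i\in\mathcal A_j$ independently with probability $\pi_i=\widehat w_i/(1+\bar u_j)$, and let $\check w_i\in\{0,1\}$ indicate retention.

**Remark 1.** To first order, every LP jump estimator has the form $\sum_iS_ig(R_i)Y_i$ for some function $g$. Constraint (1) balances the covariates for all $g$ that are polynomials of degree $k$ on each shell, and these approximate every kernel at every scale. The error in $\widehat\mu$ can be as large as the standard error of the RDD estimator. It drops out because an LP estimator of order at least $q$ finds no jump in $\widehat\mu$. Multiplying $b$ or the $x_j$ by a constant affects none of our results.

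### 2.2 Reweighted estimators

After the weights are fixed, the analyst chooses an outcome, an LP order $p\ge1$, a kernel $K$ and a bandwidth $h$.

**Assumption 2.** $K$ is a symmetric density of bounded variation supported on $[-1,1]$. The bandwidth lies in $\mathcal H=[\underline c\,h_0,h_0]$, where $\underline c\in(0,1)$ is fixed, $N:=nh_0\to\infty$, and $nh_0^{2(p\wedge q)+3}=O(1)$.

Let $K_p=Kr_p$. For weights $w$ and a variable $A$, define
$$
G_s^w(h)=\frac1{nh}\sum_{S_i=s}w_iK_p\Big(\frac{R_i}h\Big)r_p^\top\Big(\frac{R_i}h\Big),\qquad
M_s^w(A\mid h)=\frac1{nh}\sum_{S_i=s}w_iK_p\Big(\frac{R_i}h\Big)A_i .
$$
The weighted LP coefficients and the weighted jump estimator are
$$
\widehat\beta_s^w(A\mid h)=G_s^w(h)^{-1}M_s^w(A\mid h),\qquad 
\widehat\vartheta^w(A\mid h)=e_1^\top\{\widehat\beta_+^w(A\mid h)-\widehat\beta_-^w(A\mid h)\}.
$$
They apply coordinatewise to vectors, and the superscript $1$ denotes uniform weights. Finally, let $\Lambda=\int_0^1K_pr_p^\top$, $\mathcal K_l=e_{l+1}^\top\Lambda^{-1}K_p$ and $\omega_l=\int_0^1\mathcal K_l^2$.

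## 3 Mean effects: sharp RDD

**Assumption 3.** $\mu_Y$ is piecewise $C^{p+1}$, $\mathrm E[Y^4\mid X=x]$ is bounded near $0$, and $\mathrm{Var}_s[Y]$ and $\mathrm{Cov}_s[Z,Y]$ exist for both $s$.

Define
$$
\gamma=\Sigma^{-1}\sum_s\mathrm{Cov}_s[Z,Y],\qquad 
\sigma^2=\sum_s\mathrm{Var}_s[Y-\gamma^\top Z],\qquad
Z^\circ=\begin{cases}Z&\text{if }p\ge q,\\ \xi&\text{if }p<q.\end{cases}
$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $w$ be $\widehat w$ or $\check w$. Then*
$$
\sup_{h\in\mathcal H}\big|\widehat\vartheta^w(Y\mid h)-\widehat\vartheta^1(Y-\gamma^\top Z^\circ\mid h)\big|=o_p(N^{-1/2}).
$$
*Moreover, $\check w$ discards only $o_p(N)$ of the observations with $R_i\le h_0$.*

For $p\ge q$, the statistic $\widehat\vartheta^1(Y-\gamma^\top Z\mid h)$ is the first-order representation of both the CCFT and the MSY estimators (MSY, Theorem 1). Under their assumptions, all three estimators therefore have the same leading bias and the same asymptotic variance $\omega_0\sigma^2/\varphi$. The default $q=1$ covers every LP order and every bandwidth with $n^{-1}\ll h=O(n^{-1/5})$. This includes the common pairing of a local linear estimate with local quadratic inference. Because the result is uniform in $h$, the expansion also holds at any data-driven bandwidth that lies in $\mathcal H$ wpa1.

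For $p<q$, the variable $Y-\gamma^\top\xi$ has the same conditional mean as $Y$. The estimator then has the adjusted variance and the *unadjusted* leading bias. Its asymptotic mean squared error is therefore no larger than that of the unadjusted estimator, whatever the outcome and bandwidth.

**Remark 2.** The theorem cannot be extended to bandwidths chosen freely on each side. Let $Z$ and $\varepsilon$ be standard normal, independent of each other and of $X$, and let $Y=\mathbf 1(X>0)Z+\varepsilon$. With bandwidths $(h_+,h_-)$, the variance-minimizing coefficient on $Z$ is $h_-/(h_++h_-)$. For fixed weights, the reweighted estimator is a function of $h_+$ minus a function of $h_-$. Its mixed difference over $(h_+,h_-)\in\{h,2h\}^2$ is thus zero. For the optimally adjusted estimator, the mixed difference is
$$
\tfrac16\sum_se_1^\top\{\widehat\beta_s^1(Z\mid h)-\widehat\beta_s^1(Z\mid2h)\},
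$$
which is of exact order $(nh)^{-1/2}$. No weight vector reproduces all four adjusted estimators.

## 4 Distributional effects: quantile RDD

Let $\mathcal T\subset(0,1)$ be a compact interval. Write $Q(\tau\mid x)$ for the conditional quantile function of $Y$, and set $U(\tau)=\tau-\mathbf 1\{Y\le Q(\tau\mid X)\}$. With the check loss $\rho_\tau(v)=v\{\tau-\mathbf 1(v<0)\}$, let $\widehat\vartheta_\tau^w(h)$ be the right intercept minus the left intercept from
$$
\min_\beta\sum_{S_i=s}w_iK(R_i/h)\,\rho_\tau\big(Y_i-r_p^\top(R_i/h)\beta\big).
$$
With uniform weights, this is the estimator of Qu and Yoon (2019).

**Assumption 4.** Near the cutoff, $Y$ has a conditional density, and the following hold uniformly in $\tau\in\mathcal T$.

(i) $Q(\tau\mid\cdot)$ is piecewise $C^{p+1}$ with a bounded derivative of order $p+1$.

(ii) As $v\to0$ and $x\to0$ from side $s$, $f_{Y\mid X}(Q(\tau\mid x)+v\mid x)\to\varphi_s(\tau)$, where $\varphi_s$ is continuous and positive.

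(iii) As $x\to0$ from side $s$, $\mathrm E[\xi U(\tau)\mid X=x]\to\nu_s(\tau)$.

These conditions hold under the assumptions of MSY's Theorem 2. Let $\gamma(\tau)=\Sigma^{-1}\sum_s\nu_s(\tau)/\varphi_s(\tau)$.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold, and let $w$ be $\widehat w$ or $\check w$. Then*
$$
\sup_{\tau\in\mathcal T,\,h\in\mathcal H}\big|\widehat\vartheta_\tau^w(h)-\widehat\vartheta_\tau^1(h)+\gamma(\tau)^\top\widehat\vartheta^1(Z^\circ\mid h)\big|=o_p(N^{-1/2}).
$$

For $p\ge q$, this is the expansion that MSY obtain with tailored weights. Under their assumptions, our estimator therefore has the Gaussian process limits in their Theorems 2 and 4. Their Theorem 4 allows a quantile-dependent bandwidth $h(\tau)$ and uses a different weight vector at each $\tau$. Here one vector serves the whole process, and it is the same vector as for the mean.

## 5 Changes in slope: kink designs and treatment effect derivatives

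Let $\vartheta_\dagger$ be the jump in $\mu_Y'$ at zero. This estimand arises in regression kink designs (Card, Lee, Pei and Weber, 2015) and as the treatment effect derivative in RDDs (Dong and Lewbel, 2015). As in MSY, estimate it by the weighted LP regression that also includes $Z$ linearly, with a coefficient common to both sides. Denote the estimator by $\widehat\vartheta_\dagger^w(h)$, so that $\widehat\vartheta_\dagger^1(h)$ is the CCFT estimator. Let
$$
\chi=\mathrm{Cov}_+[Z,Y-\gamma^\top Z]-\mathrm{Cov}_-[Z,Y-\gamma^\top Z].
$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and that $\mu_Z$ is differentiable at $0$. Let $h=h_0$, and let $w$ be $\widehat w$ or $\check w$.*

*(i) If $\chi=0$, then $\widehat\vartheta_\dagger^w(h)-\widehat\vartheta_\dagger^1(h)=o_p((nh^3)^{-1/2})$.*

*(ii) If $nh^{2(p\wedge q)+3}\to0$, then*
$$
\sqrt{nh^3}\,\{\widehat\vartheta_\dagger^w(h)-\vartheta_\dagger\}\to_d\mathrm N\big(0,\ \omega_1(\sigma^2-\chi^\top\Sigma^{-1}\chi)/\varphi\big).
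$$

In this notation, the variance in MSY's Theorem 5 is $\omega_1(\sigma^2-\varsigma^2\chi^\top\Sigma^{-1}\chi)/\varphi$, where $\varsigma^2=(\int_0^1\mathcal K_0\mathcal K_1)^2/(\omega_0\omega_1)<1$.

If the conditional second moments of $(Y,Z)$ are continuous at the cutoff, as expected when the policy only has a kink, then $\chi=0$ and the three estimators agree to first order. For a treatment effect derivative, $\chi$ can be nonzero. Our undersmoothed estimator then has a strictly smaller asymptotic variance than MSY's. The extra gain comes from the covariate data outside the analyst's window that enter $\widehat\mu$.

## 6 The cost of not knowing the bandwidth

We now measure how closely one weight vector can track the ideally adjusted mean estimator. For $p\ge q$, define
$$
D^w(h)=\sqrt N\,\{\widehat\vartheta^w(Y\mid h)-\widehat\vartheta^1(Y-\gamma^\top Z\mid h)\},
$$
with $|D^w(h)|=\infty$ if an estimator is undefined. Up to a constant, this is the discrepancy in standard errors. Let $\varepsilon=Y-\mathrm E[Y\mid X,Z]$.

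**Assumption 5.** On $[0,1]$, $K(t)=(1-t)^kK_0(t)$, where $K_0$ is a polynomial that is positive on $[0,1]$.

The triangular and Epanechnikov kernels have $k=1$, the biweight has $k=2$, and the tricube has $k=3$. Set
$$
\kappa_N=N^{-(2k+1)/(4k+4)}.
$$

### 6.1 A lower bound for all weights

Call $w\in\mathbb R^n$ *outcome-free* if it is a function of $\{(X_i,Z_i)\}_{i\le n}$ and of independent randomization. It may have negative entries. It may also depend on $K$, $p$, $\mathcal H$ and the true distribution.

**Theorem 4.** *Suppose that Assumptions 1–3 and 5 hold, $p\ge q$, and $\gamma\ne0$. Suppose also that $\mathrm E[\varepsilon^2\mid X,Z]\ge c$ and $\mathrm E[\varepsilon^4\mid X,Z]\le C$ near the cutoff. Then there is $\epsilon>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{w\text{ outcome-free}}\ \sup_{h\in\mathcal H}\ \Pr\big[|D^w(h)|>\epsilon\kappa_N\big]\ge\epsilon .
$$

The ideal correction $\gamma^\top\widehat\vartheta^1(Z\mid h)$ is a rough function of $h$, because new observations keep entering the window. Nearly uniform weights produce corrections that are too smooth to follow it. More dispersed weights distort the contribution of the noise $\varepsilon$. A similar trade-off occurs in the least-energy approximation of random paths (Kabluchko and Lifshits, 2017). Here the proof must also handle arbitrary weights and the refitting of the polynomial at each bandwidth.

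### 6.2 Attaining the bound

**Theorem 5.** *Suppose that Assumptions 1–3 and 5 hold, $p\ge q$, and $\widehat w$ is constructed with the $k$ of Assumption 5. Suppose that, near the cutoff, $\mathrm E[Y\mid X,Z]=m(X)+\gamma^\top Z$ for some function $m$, and $\mathrm E[\varepsilon^2\mid X,Z]\le C$. Then, for every deterministic sequence $h\in\mathcal H$,*
$$
D^{\widehat w}(h)=O_p(\kappa_N+\varpi_n),\qquad \varpi_n:=\sup_{0<x\le h_0}|f_X(x)-f_X(-x)|.
$$

The two bounds match whenever $\varpi_n=O(\kappa_N)$. This holds if $f_X$ is locally symmetric, or if $f_X$ is Lipschitz and $h_0=O(\kappa_N)$. For the triangular kernel, the optimal order is then exactly $N^{-3/8}$, and the default weights attain it. If $h$ is known in advance, the order $N^{-1/2}$ is attainable in the same model, as shown at the end of Section S.6.

## 7 Conclusion

Covariate adjustment in an RDD can be completed before the outcome, kernel and bandwidth are chosen. One weight vector, or one subsample, delivers the first-order gains of tailored weights for mean and quantile effects. The cost is a higher-order discrepancy that no outcome-free weights can avoid.

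Our results are asymptotic, and we have not studied finite-sample performance. Standard errors should be those of the covariate-adjusted estimators, since treating the weights as fixed ignores the gain. We do not know whether the rate $\kappa_N$ is attainable outside the designs of Section 6.2.

# Supplement

## S.1 Preliminary lemmas

We use two maximal inequalities. For a VC-type class with envelope $F$, let $\mathbb S$ be the supremum over the class of the absolute centered sum of $n$ i.i.d. terms. By van der Vaart and Wellner (1996, Theorem 2.14.1),
$$
\mathrm E\,\mathbb S^2\le Cn\,\mathrm EF^2. \tag{S.1}
$$
If also $F\le C$ and $\sup_f\mathrm Ef^2\le v^2\le\mathrm EF^2$, then Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) give
$$
\mathrm E\,\mathbb S\le C(\sqrt{nv^2\ell}+\ell),\qquad \ell=\log(C\|F\|_2/v). \tag{S.2}
$$

Let $J=\lceil N^{1/(2k+2)}\rceil$, so that $h_0\le x_J\le2h_0$ for large $n$. Put $m_j=n(x_j-x_{j-1})\asymp j^{2k+1}$. Then $m_J\asymp N/J$ and $J=O(N^{1/4})$.

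Call shell $j$ *inner* if $j\le\log N$ and *outer* if $\log N<j\le J$. The weights are bounded, and the expected number of observations in inner shells is $O(\log^{2k+2}N)$. These shells therefore contribute $O_p(\log^{2k+2}N)$ to every unnormalized sum below. This is always negligible, and we omit them. Sums and maxima over $j$ run over outer shells, so that
$$
\sum_jm_j^{-1/2}\to0. \tag{S.3}
$$

Let $V_i^0$ be $V_i$ with $\xi_i$ in place of $\widehat\xi_i$. Define
$$
\widehat B_j=\sum_{i\in\mathcal A_j}V_i,\qquad B_j=\sum_{i\in\mathcal A_j}V_i^0,\qquad 
\widehat\Omega_j=\frac1{m_j}\sum_{i\in\mathcal A_j}V_iV_i^\top,\qquad 
\Omega_j=\frac1{m_j}\mathrm E\sum_{i\in\mathcal A_j}V_i^0V_i^{0\top}.
$$
With $\Gamma=\int_0^1r_kr_k^\top$, a change of variables gives $\Omega_j\to\varphi\,\Gamma\otimes\Sigma$ uniformly in $j\le J$. This limit is positive definite.

**Lemma S.1.** *Suppose that Assumptions 1 and 2 hold.*

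*(i) $\bar\delta:=\sup_{|x|\le x_J}\|\widehat\mu(x)-\mu_Z(x)\|=O_p((nb)^{-1/2})=O_p(N^{-1/2})$.*

*(ii) For each $\epsilon>0$, there are events $\mathcal E_n$ with $\liminf\Pr[\mathcal E_n]\ge1-\epsilon$, and variables $F_j\ge0$ with $\mathrm EF_j^4\le C$, with the following property. On $\mathcal E_n$, $\bar\delta\le CN^{-1/2}$, and every outer shell satisfies (1), (2), $\|\widehat\Omega_j^{-1}\|\le C$ and*
$$
\|\widehat\Omega_j-\Omega_j\|\le m_j^{-1/2}F_j^2,\quad 
\|\widehat B_j\|\le m_j^{1/2}F_j,\quad 
\bar u_j\le m_j^{-1/4}F_j^2,\quad 
\sum_{i\in\mathcal A_j}(\widehat w_i-1)^2\le F_j^2 .
$$
*In particular, $\max_j\bar u_j=o_p(1)$.*

**Proof.** (i) Since $\mu_Z$ is continuous, its piecewise Taylor polynomial of degree $q$ lies in the span of the trend regressors. On $|x|=O(b)$, the Taylor remainder is $O(b^{q+1})=O((nb)^{-1/2})$. After $R_i$ is scaled by $b$, the normalized Gram matrix has a positive definite limit. The scaled coefficients therefore differ from the Taylor coefficients by $O_p((nb)^{-1/2})$. Assumption 2 gives $x_J=O(b)$, which proves (i).

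(ii) Start from the event $\bar\delta\le CN^{-1/2}$ with $C$ large. On this event, $\|V_i-V_i^0\|\le Cm_j^{-1/2}$ for $i\in\mathcal A_j$. Rosenthal's inequality and Assumption 1 give
$$
\mathrm E\|B_j\|^4\le Cm_j^2,\qquad 
\mathrm E\Big\{\sum_{i\in\mathcal A_j}(1+\|\xi_i\|)\Big\}^4\le Cm_j^4,\qquad 
\mathrm E\sum_{i\in\mathcal A_j}\|V_i^0\|^4\le Cm_j .
$$
The last bound controls both $\max_{i\in\mathcal A_j}\|V_i^0\|$ and the variance of $\sum_{i\in\mathcal A_j}V_i^0V_i^{0\top}$. We can thus choose $F_j$ so that the first two displayed inequalities of the lemma hold and $\max_{i\in\mathcal A_j}\|V_i\|\le m_j^{1/4}F_j$.

By (S.3), $\sum_j\mathrm E(m_j^{-1/4}F_j^2)^2\to0$, so $\max_jm_j^{-1/4}F_j^2=o_p(1)$. Hence, outside an event of vanishing probability, $\|\widehat\Omega_j^{-1}\|\le C$ for all $j$, and
$$
\max_{i\in\mathcal A_j}|V_i^\top\widehat\lambda_j|\le Cm_j^{-1/4}F_j^2\le\tfrac12 .
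$$
Formula (2) is therefore used in every outer shell. It gives $\sum_{i\in\mathcal A_j}(\widehat w_i-1)^2=\widehat B_j^\top\widehat\Omega_j^{-1}\widehat B_j/m_j\le CF_j^2$. Multiplying $F_j$ by a constant completes the proof. ∎

We argue on $\mathcal E_n$ from now on. We enlarge $F_j$ when convenient, always keeping $\mathrm EF_j^4\le C$.

In the next lemma, $\psi(\tau)$ is one of two things.

- In the *mean case*, it is $A-\mu_A(X)$, where $A$ is a fixed linear combination of $Y$ and $Z$, and Assumption 3 holds. Put $\nu_s(\tau)=\mathrm{Cov}_s[Z,A]$ and $\Psi=|\psi|$.
- In the *quantile case*, it is $U(\tau)$, and Assumption 4 holds. Put $\Psi=1$.

**Lemma S.2.** *Suppose that Assumptions 1 and 2 hold. Let $w$ be $\widehat w$ or $\check w$, and put $u_i=w_i-1$.*

*(i) Uniformly in $t\le h_0$ and $\tau$,*
$$
\sum_{R_i\le t,\ S_i=s}u_i\psi_i(\tau)=-s\,\nu_s(\tau)^\top\Sigma^{-1}\sum_{R_i\le t}S_i\widehat\xi_i+o_p(\sqrt N).
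$$

*(ii) $\sum_{R_i\le h_0}|u_i|=o_p(N)$. In the quantile case, for every $C$,*
$$
\sup_\tau\sum_{R_i\le h_0}|u_i|\,\mathbf 1\{|Y_i-Q(\tau\mid X_i)|\le CN^{-1/2}\}=o_p(\sqrt N).
$$

**Proof.** Steps 1–3 treat $\widehat w$, and Step 4 treats $\check w$.

*Step 1: the shell containing $t$.* Given the scores, the partial sums of $S_i\xi_i$ ordered by $R_i$ form a martingale. By Doob's $L^4$ inequality and the bound on $\bar\delta$, we may assume that all partial sums of $S_i\widehat\xi_i$ within shell $j$ have norm at most $m_j^{1/2}F_j$.

Chebyshev's inequality and (S.3) give $\max_jm_j^{-1}\sum_{i\in\mathcal A_j}\Psi_i^2=O_p(1)$. By Cauchy–Schwarz, $\sum_{i\in\mathcal A_j}|u_i|\Psi_i\le O_p(1)\,m_j^{1/2}F_j$ uniformly in $j$. Since $\max_jF_j=O_p(J^{1/4})$, an incomplete shell contributes $O_p(N^{1/2}J^{-1/4})=o_p(\sqrt N)$ to either side of (i).

*Step 2: complete shells.* Define
$$
\widehat H_j(\tau)=\frac1{m_j}\sum_{i\in\mathcal A_j,\,S_i=s}V_i\psi_i(\tau),\qquad 
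H_j(\tau)=\frac1{m_j}\mathrm E\sum_{i\in\mathcal A_j,\,S_i=s}V_i^0\psi_i(\tau).
$$
By (S.1) and the bound on $\bar\delta$, we may assume that $\sup_\tau\|\widehat H_j-H_j\|\le m_j^{-1/2}F_j^2$. Uniformly in $j$ and $\tau$, $H_j(\tau)\to s\varphi\,(\Gamma e_1)\otimes\nu_s(\tau)$. Therefore the nonrandom vectors
$$
g_j(\tau)=\Omega_j^{-1}H_j(\tau)-s\,e_1\otimes\Sigma^{-1}\nu_s(\tau)
$$
satisfy $\alpha_n:=\sup_{j,\tau}\|g_j(\tau)\|\to0$.

By (2), shell $j$ contributes $-\widehat H_j^\top\widehat\Omega_j^{-1}\widehat B_j$ to the left side of (i). Its contribution to the remainder is thus
$$
-(\widehat\Omega_j^{-1}\widehat H_j-\Omega_j^{-1}H_j)^\top\widehat B_j-g_j^\top(\widehat B_j-B_j)-g_j^\top B_j .
$$
The first term is bounded by $CF_j^3$, and these bounds sum to $O_p(J)=o_p(\sqrt N)$. The absolute values of the second terms sum to $O_p(\alpha_n\bar\delta N)=o_p(\sqrt N)$.

For the third term, the $B_j$ are martingale differences with $\sum_j\mathrm E\|B_j\|^2\le CN$. By Doob's inequality, $\max_l|\sum_{j\le l}g_j(\tau)^\top B_j|$ has $L^2$ norm at most $C\alpha_n\sqrt N$. This settles the mean case.

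In the quantile case, Hölder's inequality gives
$$
\|\mathrm E[\xi\{U(\tau)-U(\tau')\}\mid X]\|\le C|\tau-\tau'|^{3/4}.
$$
The same bound holds for $g_j(\tau)-g_j(\tau')$. The maximal partial sum of $\{g_j(\tau)-g_j(\tau')\}^\top B_j$ thus has $L^2$ norm at most $C\sqrt N\min(\alpha_n,|\tau-\tau'|^{3/4})$. Chaining over dyadic grids in $\mathcal T$ gives
$$
\mathrm E\sup_\tau\max_l\Big|\sum_{j\le l}g_j(\tau)^\top B_j\Big|\le C\sqrt N\sum_{a\ge0}2^{a/2}\min(\alpha_n,2^{-3a/4})=o(\sqrt N).
$$

*Step 3: part (ii).* The first claim follows from $\max_j\bar u_j=o_p(1)$. For the second, Assumption 4(ii) shows that the indicator is nonzero only if $F_{Y\mid X}(Y_i\mid X_i)$ is within $O(N^{-1/2})$ of $\tau$. These variables are uniform and independent of the scores.

Split $[0,1]$ into $\lceil\sqrt N\rceil$ equal cells. By Bernstein's inequality and a union bound, the largest cell count among observations with $R_i\le h_0$ is $O_p(\sqrt N)$. Each $\tau$ involves a bounded number of cells, so the claim again follows from $\max_j\bar u_j=o_p(1)$.

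*Step 4: the subsample.* In shell $j$, $1-\pi_i\le2\bar u_j$ and $\pi_i-\widehat w_i=-\widehat w_i\bar u_j/(1+\bar u_j)$. By (S.1) and Cauchy–Schwarz, we may assume that the one-sided partial sums of $\widehat w_i\psi_i(\tau)$ within the shell are bounded by $m_j^{1/2}F_j^2$, uniformly in $\tau$. Replacing $\widehat w$ by $\pi$ therefore changes the left side of (i) by at most
$$
\sum_jm_j^{1/4}F_j^4=O_p(J^{3/4}N^{1/4})=O_p(N^{7/16}).
$$

Given the data, the variables $\check w_i-\pi_i$ are independent and centered. By symmetrization and the entropy integral bound for a VC-type class, replacing $\pi$ by $\check w$ causes a further change whose supremum has conditional mean at most
$$
C\Big\{\sum_{R_i\le h_0}(1-\pi_i)\Psi_i^2\Big\}^{1/2}=o_p(\sqrt N).
$$

Finally, the conditional mean number of deletions is $o_p(N)$ in the window, and it is $o_p(\sqrt N)$ uniformly over the cells of Step 3. Bernstein's inequality and a union bound give (ii). ∎

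## S.2 Proof of Theorem 1

The function $R\mapsto K_p(R/h)$ vanishes beyond $h_0$, and its total variation does not depend on $h$. By summation by parts, uniform bounds on partial sums over $\{R_i\le t\}$ pass to kernel-weighted sums, uniformly in $h\in\mathcal H$. All statements below are uniform in $h$.

The number of observations with $R_i\le t$ and $S_i=s$ is $n\varphi t+o_p(N)$, uniformly in $t\le h_0$. Together with Lemma S.2(ii), this gives
$$
G_s^1(h)=\varphi\Lambda+o_p(1),\qquad G_s^w(h)=\varphi\Lambda+o_p(1). \tag{S.4}
$$
The one-sided partial sums of $\widehat\xi_i$ are $O_p(\sqrt N)$, by Doob's inequality and Lemma S.1(i). Hence
$$
L(h):=\frac{\Lambda^{-1}}{nh\varphi}\sum_iK_p(R_i/h)S_i\widehat\xi_i^\top=O_p(N^{-1/2}),
$$
and $L(h)^\top e_1=\widehat\vartheta^1(\widehat\xi\mid h)+o_p(N^{-1/2})$.

If $p\ge q$, the LP fit reproduces $\widehat\mu$, which has no jump. Then $\widehat\vartheta^1(\widehat\xi\mid h)=\widehat\vartheta^1(Z\mid h)$ exactly. If $p<q$, then $h_0=o(b)$, so $\bar\delta=o_p(N^{-1/2})$. In both cases,
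$$
L(h)^\top e_1=\widehat\vartheta^1(Z^\circ\mid h)+o_p(N^{-1/2}). \tag{S.5}
$$

Let $A$ be a linear combination of $Y$ and $Z$, and put $\psi=A-\mu_A(X)$. On side $s$, a Taylor expansion of degree $p\wedge q$ gives $\mu_A(X_i)=r_p^\top(R_i/h)\beta_s+d_i$, where $|d_i|\le Ch_0^{(p\wedge q)+1}=O(N^{-1/2})$. Thus
$$
\widehat\beta_s^w(A\mid h)=\beta_s+G_s^w(h)^{-1}M_s^w(\psi+d\mid h). \tag{S.6}
$$
Doob's inequality gives $M_s^1(\psi+d\mid h)=O_p(N^{-1/2})$. Apply Lemma S.2(i) to $\psi$, apply Lemma S.2(ii) to $d$, and use (S.4). This yields
$$
\widehat\beta_s^w(A\mid h)-\widehat\beta_s^1(A\mid h)=-s\,L(h)\Sigma^{-1}\mathrm{Cov}_s[Z,A]+o_p(N^{-1/2}). \tag{S.7}
$$
Taking $A=Y$, subtracting the two intercepts and using (S.5) proves the expansion. The claim about deletions is Lemma S.2(ii). ∎

## S.3 Proof of Theorem 2

Fix a side $s$. All sums are over $S_i=s$, and all bounds are uniform in $(\tau,h)$. Let $\Pi_\tau$ be the one-sided Taylor polynomial of $Q(\tau\mid\cdot)$ of degree $p$. Its error in the window is $O(N^{-1/2})$. Write the fitted polynomial as
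$$
y_i(\Delta)=\Pi_\tau(X_i)+r_p^\top(R_i/h)\Delta/\sqrt{nh},
$$
and let $\mathcal O^w(\Delta)$ be the objective minus its value at $\Delta=0$. This function is convex because $w\ge0$. Integrating the derivative of the check loss gives
$$
\mathcal O^w(\Delta)=-\sqrt{nh}\,\Delta^\top M_s^w(U(\tau)\mid h)+\int_0^1\Delta^\top\Theta^w(t\Delta)\,dt,
$$
where
$$
\Theta^w(\Delta)=\frac1{\sqrt{nh}}\sum_iw_iK_p(R_i/h)\big[\mathbf 1\{Y_i\le y_i(\Delta)\}-\mathbf 1\{Y_i\le Q(\tau\mid X_i)\}\big].
$$

Restrict $\Delta$ to a bounded set. Lemma S.2(ii) gives $\Theta^w-\Theta^1=o_p(1)$.

The summands of $\sqrt{nh}\,\Theta^1$ form a VC-type class. They are built from dilations of functions of bounded variation, indicators of polynomial subgraphs, and indicators of nested sets. They have envelope $C\mathbf 1(R\le h_0)$ and second moments $O(h_0N^{-1/2})$. By (S.2),
$$
\Theta^1-\mathrm E\Theta^1=O_p(N^{-1/4}\sqrt{\log N}).
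$$
Assumption 4(ii) gives $\mathrm E\Theta^1(\Delta)=\varphi\varphi_s(\tau)(\Lambda\Delta-\zeta_n)+o(1)$, where
$$
\zeta_n=\sqrt{nh}\int_0^1K_p(t)\{Q(\tau\mid sht)-\Pi_\tau(sht)\}\,dt=O(1).
$$

On bounded sets, $\mathcal O^w$ is therefore within $o_p(1)$ of a quadratic with Hessian $\varphi\varphi_s(\tau)\Lambda$ and minimizer
$$
\Delta_*^w=\Lambda^{-1}\zeta_n+\{\varphi\varphi_s(\tau)\Lambda\}^{-1}\sqrt{nh}\,M_s^w(U(\tau)\mid h).
$$
By (S.1) and Lemma S.2(i), $\Delta_*^w=O_p(1)$.

We now use the convexity argument of Hjort and Pollard (1993). Fix $\epsilon>0$. On the sphere of radius $\epsilon$ around $\Delta_*^w$, the quadratic exceeds its minimum by at least $c\epsilon^2$. Hence, wpa1 and for all $(\tau,h)$, $\mathcal O^w$ is larger on that sphere than at its center. By convexity, every minimizer $\widehat\Delta^w$ lies inside the sphere.

The same argument applies to uniform weights. Lemma S.2(i) then gives
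$$
\frac{\widehat\Delta^w-\widehat\Delta^1}{\sqrt{nh}}=-s\,L(h)\Sigma^{-1}\frac{\nu_s(\tau)}{\varphi_s(\tau)}+o_p(N^{-1/2}).
$$
Subtract the two intercepts and use (S.5), which requires only Assumptions 1 and 2. ∎

## S.4 Proof of Theorem 3

Let $\widehat\gamma^w$ be the fitted coefficient of $Z$. Since $R=-X$ on the left side,
$$
h\,\widehat\vartheta_\dagger^w(h)=e_2^\top\sum_s\widehat\beta_s^w(Y-Z^\top\widehat\gamma^w\mid h).
$$
Lemma S.2(ii) gives $\sum_{R_i\le h}u_i^2=o_p(N)$. By Cauchy–Schwarz and the fourth-moment conditions, the weighted local moments of order at most two have the same limits as the unweighted ones. Partitioned regression then gives $\widehat\gamma^w\to_p\gamma$, and likewise $\widehat\gamma^1\to_p\gamma$.

The one-sided derivatives of $\mu_Z$ agree, so (S.6) and (S.7) give $e_2^\top\sum_s\widehat\beta_s^w(Z\mid h)=O_p(N^{-1/2})$. The same holds for uniform weights. We may therefore replace both fitted coefficients by $\gamma$. Applying (S.7) to $A=Y-\gamma^\top Z$,
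$$
h\{\widehat\vartheta_\dagger^w(h)-\widehat\vartheta_\dagger^1(h)\}=-e_2^\top L(h)\Sigma^{-1}\chi+o_p(N^{-1/2}).
$$
This proves (i).

Under the condition in (ii), both $\bar\delta$ and the Taylor remainders are $o_p(N^{-1/2})$. With $\psi=A-\mu_A(X)$,
$$
\sqrt{nh^3}\{\widehat\vartheta_\dagger^w(h)-\vartheta_\dagger\}=\frac1{\varphi\sqrt{nh}}\sum_i\mathcal K_1(R_i/h)\{\psi_i-S_i\xi_i^\top\Sigma^{-1}\chi\}+o_p(1).
$$
The summands are centered, and
$$
\sum_s\mathrm{Var}_s[\psi-s\,\xi^\top\Sigma^{-1}\chi]=\sigma^2-2\chi^\top\Sigma^{-1}\chi+\chi^\top\Sigma^{-1}\chi .
$$
Lyapunov's central limit theorem completes the proof. ∎

## S.5 Proof of Theorem 4

We use the following anti-concentration bound. Let $\eta_i$ be independent and centered, with variances bounded below and fourth moments bounded above. For any constants $b_i$, the variable $W=b_0+\sum_{i\ge1}b_i\eta_i$ satisfies $\mathrm EW^4\le C(\mathrm EW^2)^2$. The Paley–Zygmund inequality gives
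$$
\Pr\Big[W^2\ge c\sum_{i\ge1}b_i^2\Big]\ge c. \tag{S.8}
$$

Suppose that the theorem fails. Then, along a subsequence, there are outcome-free weights such that
$$
\sup_{h\in\mathcal H}\Pr[|D^w(h)|>\epsilon\kappa_N]\to0\quad\text{for every }\epsilon>0. \tag{S.9}
$$
Put $t_i=R_i/h_0$ and $z=h/h_0$. We can write $\widehat\vartheta^w(A\mid h)=N^{-1}\sum_iS_ia_i^w(z)A_i$, where on side $s$
$$
a_i^w(z)=w_iK(t_i/z)P_z^w(t_i),\qquad P_z^w(t)=z^{-1}e_1^\top G_s^w(zh_0)^{-1}r_p(t/z).
$$
By (S.4), $P_z^1(t)\to_p(z\varphi)^{-1}P(t/z)$ uniformly, where $P=e_1^\top\Lambda^{-1}r_p$.

The polynomial $P$ is nonzero. It is orthogonal to all polynomials of degree below $p$ under the weight $tK(t)$ on $[0,1]$. It therefore has degree exactly $p$, and all its roots lie in $(0,1)$. Fix $\underline c<z_0<z_1<z_2\le1$ such that $P(\cdot/z_1)$ and $P(\cdot/z_2)$ have no common root.

*Step 1: the weights are nearly constant on each side.* Condition on the scores, the covariates and $w$. Then $D^w(h)$ is a constant plus $N^{-1/2}\sum_iS_i\{a_i^w(z)-a_i^1(z)\}\varepsilon_i$. By (S.8) and (S.9),
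$$
N^{-1}\sum_i\{a_i^w(z_l)-a_i^1(z_l)\}^2=o_p(\kappa_N^2),\qquad l=1,2 .
$$
Fix a side, and let $\|v\|_N^2=N^{-1}\sum_{S_i=s,\,t_i\le z_0}v_i^2$. For these observations, $K(t_i/z_l)\ge c$. Hence
$$
w_iP_{z_l}^w(t_i)=P_{z_l}^1(t_i)+v_{li},\qquad \|v_l\|_N=o_p(\kappa_N). \tag{S.10}
$$

Write $\mathbf P^w=(P_{z_1}^w,P_{z_2}^w)$, and measure polynomials by the Euclidean norm of their coefficients. On pairs of polynomials of degree at most $p$, define the linear map
$$
\mathcal L(Q_1,Q_2)=Q_2P_{z_1}^1-Q_1P_{z_2}^1 .
$$
Eliminating $w_i$ from (S.10) gives
$$
(\mathcal L\mathbf P^w)(t_i)=P_{z_1}^w(t_i)v_{2i}-P_{z_2}^w(t_i)v_{1i}.
$$
On polynomials of degree at most $2p$, $\|\cdot\|_N$ is equivalent to the coefficient norm wpa1, with fixed constants. Thus $\|\mathcal L\mathbf P^w\|=o_p(\kappa_N)\|\mathbf P^w\|$.

The limits of $P_{z_1}^1$ and $P_{z_2}^1$ are coprime and have degree $p$, so the limit of $\mathcal L$ has a one-dimensional null space. Also $\mathcal L\mathbf P^1=0$. It follows that, wpa1, $\mathcal L$ is bounded below by a constant on the orthogonal complement of $\mathbf P^1$. Since $\mathbf P^w\ne0$, there is a scalar $\theta\ne0$ with $\mathbf P^w/\theta=\mathbf P^1+o_p(\kappa_N)$.

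Multiplying the weights on this side by $\theta$ changes no estimator and divides $\mathbf P^w$ by $\theta$. We may therefore take $\theta=1$. Now (S.10) reads
$$
(w_i-1)\mathbf P^w(t_i)=\mathbf P^1(t_i)-\mathbf P^w(t_i)+(v_{1i},v_{2i}).
$$
The limiting polynomials have no common root, so $\min_{0\le t\le1}\|\mathbf P^w(t)\|\ge c$ wpa1. We conclude that, on each side,
$$
\|w-1\|_N=o_p(\kappa_N). \tag{S.11}
$$

*Step 2: the correction made by the weights is smooth in $h$.* For functions on $I=[\underline c,z_0]$ with a Lipschitz derivative of order $k-1$, let
$$
\|f\|_*=\sum_{l=0}^k\sup_I|f^{(l)}|+\mathrm{TV}(f^{(k)};I),
$$
where TV denotes total variation. By Leibniz's rule, $\|fg\|_*\le C\|f\|_*\|g\|_*$. Likewise, for a matrix function $G$, $\|G^{-1}\|_*$ is bounded in terms of $\|G\|_*$ and $\sup_I\|G^{-1}\|$.

By Assumption 5,
$$
z^{-1}K(t/z)(t/z)^l=(z-t)_+^k\,z^{-k-1}K_0(t/z)(t/z)^l .
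$$
For $l\le2p$, this function of $z$ has $\|\cdot\|_*\le C$ when $t\le z_0$, and it vanishes on $I$ otherwise. Regard $G_s^w$ and $M_s^w=M_s^w(Y\mid zh_0)$ as functions of $z$. Then $\|G_s^1\|_*+\|M_s^1\|_*=O_p(1)$. By (S.11) and Cauchy–Schwarz,
$$
\|G_s^w-G_s^1\|_*+\|M_s^w-M_s^1\|_*\le\frac CN\sum_{t_i\le z_0}|w_i-1|(1+|Y_i|)=o_p(\kappa_N).
$$
Since $G_s^1\to_p\varphi\Lambda$, both inverse matrices have $\|\cdot\|_*=O_p(1)$. Therefore
$$
\phi(z):=\widehat\vartheta^w(Y\mid zh_0)-\widehat\vartheta^1(Y\mid zh_0)
\quad\text{satisfies}\quad\|\phi\|_*=o_p(\kappa_N).
$$

*Step 3: the required correction is rough.* Split $I$ into $J$ equal blocks. Let $\nabla_lf$ be the finite difference of order $k+1$ at $k+2$ equally spaced points spanning block $l$. The spacing is $\delta\asymp1/J$. A difference of order $k$ equals $\delta^k$ times an average of $f^{(k)}$, so $|\nabla_lf|\le\delta^k\,\mathrm{TV}(f^{(k)};\text{block }l)$. Since $J^{k+1}\asymp\sqrt N$,
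$$
\frac1J\sum_{l=1}^J\sqrt N\,|\nabla_l\phi|\le C\|\phi\|_*=o_p(\kappa_N).
$$

Draw a block $\ell$ uniformly and independently of everything else. Then $\sqrt N\,\nabla_\ell\phi=o_p(\kappa_N)$ by Markov's inequality, and $\nabla_\ell D^w=o_p(\kappa_N)$ by (S.9). Because $D^w(zh_0)=\sqrt N\{\phi(z)+\gamma^\top\widehat\vartheta^1(Z\mid zh_0)\}$, we obtain
$$
N^{-1/2}\sum_iS_i(\nabla_\ell a_i^1)\,\gamma^\top Z_i=o_p(\kappa_N). \tag{S.12}
$$

Let $z^*$ be the right endpoint of block $\ell$. There are wpa1 at least $cN/J$ observations with $t_i\in(z^*-\delta,z^*-\delta/2)$. Among the $k+2$ points, they receive kernel weight only at $z^*$. Since $P(1)\ne0$ and $K_0(1)>0$, each of them has $|\nabla_\ell a_i^1|=|a_i^1(z^*)|\ge cJ^{-k}$. Thus, wpa1,
$$
N^{-1}\sum_i(\nabla_\ell a_i^1)^2\ge cJ^{-2k-1}\ge c\kappa_N^2 .
$$
Apply (S.8) conditionally on the scores and $\ell$, with $\eta_i=\gamma^\top\xi_i$. These variances are bounded below because $\gamma\neq0$. The result contradicts (S.12). ∎

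## S.6 Proof of Theorem 5

Write $w=\widehat w$ and $u=w-1$, and suppress $h$. Note that $J\asymp N\kappa_N^2$. Lemma S.1 gives $\sum_{R_i\le x_J}u_i^2=O_p(J)$. By Cauchy–Schwarz and Chebyshev's inequality,
$$
G_s^w-G_s^1=O_p(\kappa_N),\qquad G_+^1-G_-^1=O_p(N^{-1/2}+\varpi_n). \tag{S.13}
$$
Since $p\ge q$, $\widehat\vartheta^w(Z)=\widehat\vartheta^w(\widehat\xi)$. Hence
$$
N^{-1/2}D^w=\{\widehat\vartheta^w(m+\varepsilon)-\widehat\vartheta^1(m+\varepsilon)\}+\gamma^\top\widehat\vartheta^w(\widehat\xi). \tag{S.14}
$$

In the first term, we may replace $m=\mu_Y-\gamma^\top\mu_Z$ by its Taylor remainder $d=O(N^{-1/2})$. We have $M_s^1(d+\varepsilon)=O_p(N^{-1/2})$. The weights are outcome-free, so a conditional variance calculation for $\varepsilon$ and Cauchy–Schwarz for $d$ give
$$
M_s^w(d+\varepsilon)-M_s^1(d+\varepsilon)=O_p(\sqrt J/N).
$$
Together with (S.13), this shows that the first term is $O_p(\kappa_NN^{-1/2})$.

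For the second term, Lemmas S.1(i) and S.2(i) give $M_s^w(\widehat\xi)=O_p(N^{-1/2})$. By (S.13),
$$
\widehat\vartheta^w(\widehat\xi)^\top=e_1^\top(G_+^w)^{-1}\frac1{nh}\sum_iw_iS_iK_p(R_i/h)\widehat\xi_i^\top+O_p\{(\kappa_N+\varpi_n)N^{-1/2}\}.
$$
It remains to show that the sum over $i$ is $O_p(\sqrt J)$.

By (1), we may subtract any polynomial of degree $k$ from $K_p(R/h)$ on each outer shell without changing the sum. Each shell has width $O(h/J)$. On shells contained in $[0,h]$, subtract a Taylor polynomial. This leaves a nonrandom function $g$ with $\|g\|\le CJ^{-k-1}$. On the shell that straddles $h$, subtract nothing. There $g=K_p(R/h)$, and Assumption 5 gives $\|g\|\le CJ^{-k}$.

Lemma S.1 and Markov's inequality now give the following orders for sums over the two groups.

| Group | $\sum u_i^2$ | $\sum\lVert g(R_i)\rVert^2(1+\lVert\xi_i\rVert^2)$ |
|---|---|---|
| Shells inside $[0,h]$ | $O_p(J)$ | $O_p(NJ^{-2k-2})=O_p(1)$ |
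| Shell straddling $h$ | $O_p(1)$ | $O_p(NJ^{-2k-1})=O_p(J)$ |

Decompose
$$
\sum_iw_iS_ig(R_i)\widehat\xi_i^\top=\sum_iS_ig(R_i)\xi_i^\top+\sum_iu_iS_ig(R_i)\xi_i^\top+\sum_iw_iS_ig(R_i)(\widehat\xi_i-\xi_i)^\top .
$$
The first sum is centered and has variance $O(J)$. The second is $O_p(\sqrt J)$ by Cauchy–Schwarz, applied to each group separately. The third is $O_p(\bar\delta\sqrt{NJ})=O_p(\sqrt J)$. ∎

**A known bandwidth.** If $h$ is known, minimize $\sum_iu_i^2$ subject to the single vector constraint $\sum_iw_iS_ia_i^1(h/h_0)\widehat\xi_i=0$. The minimum is $O_p(1)$. Cauchy–Schwarz then gives $G_s^w-G_s^1=O_p(N^{-1/2})$ and $M_s^w(\widehat\xi)=O_p(N^{-1/2})$. The constraint says that $\sum_ss\,e_1^\top(G_s^1)^{-1}M_s^w(\widehat\xi)=0$. Both terms in (S.14) are therefore $O_p(N^{-1})$, and $D^w(h)=O_p(N^{-1/2})$.
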